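# Asymptotically Smallest Assignment Models for the Long Arcs in Single-Depot Vehicle Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assignment models for single-depot vehicle scheduling contain a *long arc* for every pair of trips between which a vehicle has time to return to the depot. For $n$ trips there are often of the order of $n^2$ such arcs. This paper asks how many arcs are needed to replace them. The model must remain a quasiassignment problem, its other arcs are left as they are, and it must be exact for all costs in which a long arc costs a pull-in plus a pull-out. For every timetable, we determine the minimum up to an additive error of $o(n\log n)$, by a formula in the order of the pull-in and pull-out times. The worst case is $(\frac12+o(1))\,n\log_2 n$, and it is attained whenever only $n^{o(1)}$ trips, including their depot legs, overlap at any time. For each fixed $\varepsilon>0$, a linear number of added nodes suffices to come within $\varepsilon n\log_2 n$ arcs of the minimum. The main tool is a sharp cut inequality for networks in which capacity is inversely proportional to distance.

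---

In the single-depot vehicle-scheduling problem (SDVSP), $n$ timetabled trips have to be covered at minimum cost by identical vehicles from one depot. Each trip needs one predecessor and one successor, so the SDVSP is an assignment problem with special nodes for the depot. Paixão and Branco (1987) call this a *quasiassignment problem*. A survey of this and other models is given by Bunte and Kliewer (2009).

The weakness of the model is its size. Freling, Wagelmans, and Paixão (2001) trace this to the long arcs. The networks of their Rotterdam instances have a density of about 45%, and of at most about 3% without these arcs. They discuss three remedies. Their two-phase algorithm drops the long arcs, but needs travel and idle time to be charged at the same rate. Their core-oriented algorithm adds long arcs as required, but has no good bound on the number of iterations. The formulation of Bokinge and Hasselström (1980) replaces the long arcs by a time line of $O(n)$ arcs, as do the time-space networks of Kliewer et al. (2006). An arc of a time line carries many vehicles, however, so the result is a general minimum-cost flow problem.

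This leaves a natural question: how small can the model be made if the costs stay general and the problem stays a quasiassignment problem? We are not aware of earlier work on this question. We answer it for every timetable, up to an error of $o(n\log n)$.

The closest results come from other fields. Superconcentrators (Valiant 1976, Pippenger 1977) connect any $k$ inputs to any $k$ outputs with a linear number of arcs, but they do not respect the order of time. The graphs of Erdős et al. (1975) and the reliable spanners of Buchin et al. (2020) do respect an order and have $O(n\log n)$ edges. Bose et al. (2013) prove an $\Omega(n\log n)$ bound for such spanners. Lower bounds of this order are also obtained with the information-transfer argument of Pătraşcu and Demaine (2006), of which Hubáček et al. (2019) give a version for ordered graphs. When adapted to our problem, these techniques give the worst case up to a constant factor. Our contribution is to remove that factor, and to do so for each timetable separately.

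In §1, we formulate the question and state the result. The lower bound is proved in §2. In §3, we prove the cut inequality, and in §4 we use it to construct models that meet the lower bound. In §5, we evaluate the formula for two classes of timetables. All logarithms are to base 2, except where we write $\ln$.

## 1. Mathematical Formulations

Let $N=\{1,\dots,n\}$ be the set of trips, each of positive duration. The *pull-out time* $\sigma_i$ of trip $i$ is its starting time minus the travel time from the depot. Its *pull-in time* $\tau_i$ is its ending time plus the travel time to the depot. Thus $\sigma_i<\tau_i$. The set of long arcs is $E^l=\{(i,j):\tau_i\le\sigma_j\}$. The other pairs of trips that one vehicle can serve in sequence form the set $E^s$ of *short arcs*.

### 1.1. Substitutes for the Long Arcs

Let $s$ and $t$ represent the depot, and let $\mathcal A=E^s\cup E^l\cup(\{s\}\times N)\cup(N\times\{t\})$. The quasiassignment model is

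$$
\min\sum_{(i,j)\in\mathcal A}c_{ij}y_{ij}\quad\text{s.t.}\quad \sum_j y_{ij}=1\ \ (i\in N),\quad \sum_i y_{ij}=1\ \ (j\in N),\quad y\in\{0,1\}^{\mathcal A}. \tag{1}
$$

We assume only that a long arc costs a pull-in plus a pull-out:

$$
c_{ij}=c_i^++c_j^-\qquad\text{for all }(i,j)\in E^l. \tag{2}
$$

This allows a fixed cost per vehicle and different rates for travel and idle time.

Each trip $i$ gives two *events*, an *arrival* at time $\tau_i$ and a *departure* at time $\sigma_i$. We sort the $m=2n$ events by time, with arrivals first in case of ties. Then $(i,j)\in E^l$ if and only if the arrival of $i$ precedes the departure of $j$. Let $X$ be a set of arrivals and $Y$ a set of departures. The pair $(X,Y)$ is *matchable* if some bijection from $X$ to $Y$ sends every arrival to a later departure.

**DEFINITION 1.** Let $H$ be a bipartite graph with the arrivals on the left, the departures on the right, and any number of added nodes on either side. Each added node is either *compulsory* or *optional*. A matching is *admissible* if it covers all compulsory nodes. Its *boundary* is the pair $(X,Y)$ of arrivals and departures that it covers. The graph $H$ is a *substitute* if the boundaries of its admissible matchings are exactly the matchable pairs. The minimum number of edges of a substitute is denoted by $\mu$.

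To use $H$ in (1), identify the arrival of $i$ with the successor constraint of $i$, and the departure of $j$ with the predecessor constraint of $j$. Replace $E^l$ by the edges of $H$. Charge $c_i^+$ on the edges at arrival $i$ and $c_j^-$ on the edges at departure $j$. Every added node gets an assignment constraint, and an optional node may be assigned to the depot at no cost.

The result is again a quasiassignment problem. By (2), the cost of a set of long arcs depends only on its boundary, so a substitute preserves the optimal value. A schedule is recovered by joining the $k$th element of $X$ to the $k$th element of $Y$.

Conversely, a graph $H$ that preserves the optimal value for all costs of the form (2) is a substitute. To see this, make the depot arcs free and the short arcs prohibitively expensive. Let $c^+$ and $c^-$ be $-1$ on $X\cup Y$ and $+1$ elsewhere. The value $-|X|-|Y|$ is then attained exactly when $(X,Y)$ is a boundary.

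### 1.2. Depot Networks

A *depot network* is a directed graph on the events and some *inner nodes*, in which no arc enters an arrival or leaves a departure, such that:

- **(D1)** no path leads from an arrival to an earlier departure;
- **(D2)** for every matchable pair $(X,Y)$, there are $|X|$ node-disjoint paths from $X$ to $Y$.

Inner nodes can be viewed as dummy trips inside the depot. The next lemma uses the classical correspondence between disjoint paths and matchings (see Ingleton and Piff 1973).

**LEMMA 2.** *A depot network with $e$ arcs and $z$ inner nodes yields a substitute with $e+z$ edges and $2z$ added nodes, all compulsory. A substitute with $e$ edges yields a depot network with at most $e$ arcs.*

PROOF. Given a depot network, split each inner node into a compulsory left copy and a compulsory right copy, joined by an edge. Turn each arc into an edge from its tail on the left to its head on the right. Admissible matchings correspond to node-disjoint systems of cycles and of paths from arrivals to departures, where the two copies of an unused node are matched to each other. By (D1) and (D2), the graph is a substitute.

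Given a substitute $H$, take an admissible matching $Q_0$ with boundary $(\emptyset,\emptyset)$. Delete the added nodes that $Q_0$ does not cover. Contract the edges of $Q_0$ to inner nodes, and direct the remaining edges from their left end to their right end. A path from an arrival $x$ to a departure $y$ is an augmenting path for $Q_0$. Hence $(\{x\},\{y\})$ is a boundary, and (D1) holds.

Let $Q_1$ be admissible with boundary $(X,Y)$. Each $x\in X$ is an end of a path component of the symmetric difference of $Q_0$ and $Q_1$. Exchanging $Q_0$ along this component gives an admissible matching. Since $(\{x\},\emptyset)$ is not matchable, the other end of the path is also an event. Both end edges then belong to $Q_1$, so the path has odd length and ends in $Y$. These paths are disjoint, and their interior nodes are covered by $Q_0$. This proves (D2). □

### 1.3. The Main Result

For $x,y\ge0$, define

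$$
F(x,y)=(x+y)\log(x+y)-x\log x-y\log y,\qquad \varphi(x,y)=\frac{xy}{F(x,y)},
$$

with $\varphi(x,y)=0$ if $xy=0$. Both functions are continuous, symmetric, and homogeneous of degree one, and $F$ is concave. The standard bound $F(a,1-a)\ge4a(1-a)$ for the binary entropy gives

$$
\varphi(x,y)\le (x+y)/4,\qquad\text{with equality if }x=y. \tag{3}
$$

Let $D=\lfloor\log m\rfloor$. The whole sequence of events is the *segment* of level 0. Each segment of level $j<D$ is cut into two consecutive segments of level $j+1$, whose sizes differ by at most one. Let $A_I$ and $B_I$ be the numbers of arrivals and departures in a segment $I$, and put

$$
\Phi=\sum_I\varphi(A_I,B_I),
$$

where the sum is over all segments of levels $0,\dots,D-1$. Once the events are sorted, $\Phi$ takes $O(n)$ evaluations of $\varphi$ to compute. By (3), $\Phi\le mD/4\le\frac12n\log(2n)$.

**THEOREM 3.** *For every $\varepsilon>0$ there are $n_0$ and $C$ such that the following holds for every timetable with $n\ge n_0$ trips.*

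1. *Every substitute has at least $\Phi-\varepsilon n\log n$ edges.*
2. *Some substitute has at most $\Phi+\varepsilon n\log n$ edges and at most $Cn$ added nodes, all compulsory.*

*In particular, $\mu=\Phi+o(n\log n)$, uniformly over all timetables.*

## 2. The Lower Bound

### 2.1. Windows and Cells

Both parts of Theorem 3 use the fact that the proportion of arrivals changes little between most levels. This is a standard second-moment argument; see Axenovich et al. (2013) for a related regularity lemma for words.

Let $L$ and $R$ be positive integers with $LR\le D$, and put $M=2^R$. The segments of levels $0,R,\dots,(L-1)R$ are called *windows*. The $M$ segments that lie $R$ levels below a window $I$ are its *cells*. Their sizes are $\lfloor u\rfloor$ or $\lceil u\rceil$, where $u=|I|/M$. Write $a_I=A_I/|I|$ and $b_I=B_I/|I|$. If the $p$th cell has $A_p$ arrivals and $B_p$ departures, let

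$$
\Delta_I=\sum_{p=1}^M\bigl(|A_p-a_Iu|+|B_p-b_Iu|\bigr).
$$

**LEMMA 4.** *There is a function $\omega$, independent of the timetable, with $\omega(L)\to0$ as $L\to\infty$, such that*

$$
\sum_I\Delta_I\le3m\sqrt L,\qquad \Bigl|\Phi-R\sum_I\varphi(A_I,B_I)\Bigr|\le m\bigl(\omega(L)D+D-LR\bigr),
$$

*where the sums are over all windows.*

PROOF. Choose an event uniformly at random, and let $a_j$ be the proportion of arrivals in the segment of level $j$ that contains it. The sequence $(a_j)$ is a martingale in $[0,1]$. Its increments are orthogonal, and their second moments add up to at most $1/4$. By the Cauchy–Schwarz inequality,

$$
\sum_{i=0}^{L-1}\mathbb E\,|a_{iR+r}-a_{iR}|\le\tfrac12\sqrt L\qquad(0\le r\le R). \tag{4}
$$

A cell of size $v$ with proportion $a'$ contributes at most $2v|a'-a_I|+1$ to $\Delta_I$. There are at most $2m$ cells in all. Hence (4) with $r=R$ gives $\sum_I\Delta_I\le m\sqrt L+2m\le 3m\sqrt L$.

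Put $\psi(a)=\varphi(a,1-a)$. Then

$$
\Phi=m\sum_{j<D}\mathbb E\,\psi(a_j),\qquad R\sum_I\varphi(A_I,B_I)=mR\sum_{i<L}\mathbb E\,\psi(a_{iR}).
$$

By uniform continuity, for each $\eta>0$ there is a $K_\eta$ with $|\psi(a)-\psi(a')|\le\eta+K_\eta|a-a'|$ on $[0,1]$. By (3) and (4), the two expressions differ by at most $m(\eta D+K_\eta R\sqrt L+D-LR)$. Since $R\le D/L$, we can take $\omega(L)=\inf_\eta(\eta+K_\eta/\sqrt L)$. □

### 2.2. Counting Arcs

PROOF OF THEOREM 3, PART 1. By Lemma 2, it suffices to count the arcs of a depot network. We use three steps. The first is the information-transfer argument mentioned in the introduction.

1. Give each event its position in the sorted sequence. Give each inner node the position of the last arrival from which it can be reached, or 0 if there is none. By (D1), positions do not decrease along arcs.

   Suppose that a stretch of consecutive events is split into a first part $I'$ and a second part $I''$. Let $k$ be the smaller of the number of arrivals in $I'$ and the number of departures in $I''$. By (D2), there are $k$ disjoint paths from $I'$ to $I''$. Each contains an arc whose tail has its position in $I'$ and whose head has its position in $I''$. If the sequence is split recursively, two positions are separated by at most one split. The numbers $k$ of all splits may therefore be added.

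2. We split each window $I$ recursively into its cells. Write $a=a_I$ and $b=b_I$, and suppose that $ab>0$. A stretch of $r\ge2$ cells is split into its first $r_1\ge1$ and its last $r_2\ge1$ cells, where $|r_1-br|\le1$. Then $\min\{ar_1,br_2\}\ge abr-1$. By concavity,
$$
F(r_1,r_2)\le F(br,ar)+|\log(a/b)|.
$$
We have $\varphi(a,b)F(br,ar)=abr$. Also $\varphi(a,b)|\log(a/b)|\le1$, because $F(a,b)\ge a\log(b/a)$ for $a\le b$. The split therefore accounts for at least
$$
u\min\{ar_1,br_2\}-\Delta_I\ \ge\ u\bigl(\varphi(a,b)F(r_1,r_2)-2\bigr)-\Delta_I
$$
arcs. Over the $M-1$ splits of the window, the terms $F(r_1,r_2)$ telescope to $M\log M=MR$. The window thus accounts for at least $R\varphi(A_I,B_I)-2|I|-M\Delta_I$ arcs. If $ab=0$, this bound holds trivially for any splitting.

3. The sizes of the windows add up to $mL$. By Lemma 4,
$$
\mu\ge\Phi-m\bigl(\omega(L)D+D-LR+2L+3\cdot2^R\sqrt L\bigr).
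$$
Take $R=\lceil\frac14\log D\rceil$ and $L=\lfloor D/R\rfloor$. The expression in parentheses is then $o(D)$. □

## 3. A Cut Inequality

To meet the lower bound, a network must have almost no spare arcs across most of the splits in §2.2. This suggests making the capacity between two points in time inversely proportional to their distance. We show that if such capacities suffice for two adjacent intervals, then they suffice for every cut.

All sets in this section are finite unions of bounded intervals. We write $|S|$ for length and ignore endpoints. Fix $a,b>0$. For disjoint sets $S$ and $T$, define

$$
J(S,T)=\frac1{\ln2}\iint_{x\in S,\ y\in T,\ x<y}\frac{dx\,dy}{y-x},
$$

$$
\nu(S,T)=\min_\theta\bigl(a\,|S\cap(-\infty,\theta]|+b\,|T\cap[\theta,\infty)|\bigr).
$$

If vehicles arrive at rate $a$ and depart at rate $b$, then $\nu(S,T)$ bounds the traffic from $S$ forward to $T$. If $S$ is an interval and $T$ is an interval directly to its right, then $J(S,T)=F(|S|,|T|)$.

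### 3.1. Cuts Without Gaps

**PROPOSITION 5.** *If $S\cup T$ is an interval, then $\nu(S,T)\le\varphi(a,b)\,J(S,T)$.*

PROOF. Let the interval start at 0, and suppose that $\nu=\nu(S,T)>0$.

1. *Removing a subinterval of $S$ or $T$ and closing the gap does not increase $J$.* By reflection, it suffices to remove $[c,c+h]\subseteq S$. Close the gap by shifting $[0,c]$ to the right. A point $y\in T$ with $y<c$ contributes the same as before. For $y>c+h$, the function $w(x)=1/(y-x)$ is increasing on $x<y$. The integral over $x$ therefore changes by
$$
\int_{S\cap[0,c]}\bigl(w(x+h)-w(x)\bigr)dx-\int_c^{c+h}w\ \le\ \int_0^c\bigl(w(x+h)-w(x)\bigr)dx-\int_c^{c+h}w\ =\ -\int_0^hw\ \le\ 0.
$$

2. Call a partition of an interval into $S$ and $T$ *balanced* if
$$
z(\theta)=a\,|S\cap(-\infty,\theta]|-b\,|T\cap(-\infty,\theta]|
$$
is nonnegative everywhere and zero at the right end. The definition of $\nu$ gives $\nu\le a|S|$ and $\nu\le b|T|$. Keep only the leftmost part of $S$ of length $\nu/a$ and the rightmost part of $T$ of length $\nu/b$. In terms of the original sets, the function $z$ of the parts kept is
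$$
\min\{\nu,\,a|S\cap(-\infty,\theta]|\}+\min\{\nu,\,b|T\cap[\theta,\infty)|\}-\nu\ \ge\ 0.
$$
After closing the gaps, we have a balanced partition. By Step 1, it remains to prove that every balanced partition satisfies
$$
\varphi(a,b)\,J(S,T)\ge a|S|. \tag{5}
$$

3. We prove (5) by induction on the number of maximal intervals, or *runs*, of $T$. If there is one run, then $S$ is an interval directly to its left and $b|T|=a|S|$. In this case (5) holds with equality, by homogeneity of $F$.

   Otherwise, let $[c,c+h]$ be the first run, let the second start at $e$, and put $T'=T\cap[e,\infty)$. Slide the first run by varying $c$ in $[bh/a,\ e-h]$, with the rest of $[0,e]$ belonging to $S$. This range contains the original value of $c$. Throughout it, the partition is balanced and $|S|$ is constant. Up to a constant,
$$
J(S,T)=F(c,h)-J([c,c+h],T').
$$
This is a continuous concave function of $c$, because $F$ is concave and $1/(y-x)$ is convex in $x<y$. It is therefore smallest at an end of the range.

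   At $c=e-h$, two runs merge and the induction hypothesis applies. At $c=bh/a$, we have $z(c+h)=0$. The partition then consists of two consecutive balanced partitions, each with fewer runs. Its value of $J$ is at least the sum of their values, so (5) follows again. □

### 3.2. Cuts with Gaps

The networks of §4 also have node capacities. A cut can then remove some points, so that $S$ and $T$ no longer cover an interval.

**PROPOSITION 6.** *For $0<\delta\le1/10$ there is a constant $C_\delta$ with the following property. If $0<a,b\le2$ and $S,T,Z$ partition an interval, then*

$$
\nu(S,T)\le(1+5\delta)\,\varphi(a,b)\,J(S,T)+C_\delta|Z|.
$$

PROOF. Append an interval of length $|Z|/\delta$ at the right end and add it to $S$. This changes neither $J$ nor $\nu$.

Cover $Z$ as follows. Start an interval at the leftmost uncovered point of $Z$, and extend it to the right until the proportion of $Z$ in it first falls to $\delta$. This proportion cannot fall within a run of $Z$, so the interval covers whole runs. Repetition gives finitely many disjoint intervals $U$, of total length $|Z|/\delta$.

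In each $U$, choose a point of $U\setminus Z$ uniformly and independently. For $x\in U$, let $\hat x$ be this point and let $\ell(x)=|U|$. For all other $x$, let $\hat x=x$ and $\ell(x)=0$. The sets $S'=\{x:\hat x\in S\}$ and $T'=\{x:\hat x\in T\}$ partition the interval. They agree with $S$ and $T$ outside the intervals $U$. By Proposition 5,

$$
\nu(S,T)\le\nu(S',T')+2|Z|/\delta\le\varphi(a,b)\,J(S',T')+2|Z|/\delta. \tag{6}
$$

We bound the expectation of $J(S',T')$. Pairs $x<y$ in the same $U$ contribute nothing. Call any other pair *near* if $\max\{\ell(x),\ell(y)\}>\delta(y-x)$, and *far* otherwise.

A near pair has one point in some $U$ and the other outside $U$, within distance $|U|/\delta$. Near pairs therefore contribute at most

$$
\sum_U2F(|U|,|U|/\delta)=2F(1,1/\delta)\,|Z|/\delta .
$$

For a far pair, $\hat x$ and $\hat y$ are independent, and $0<\hat y-\hat x\le(1+2\delta)(y-x)$. Moreover, $|U\setminus Z|=(1-\delta)|U|$ for every $U$. Hence the expected image of Lebesgue measure on the far pairs under $(x,y)\mapsto(\hat x,\hat y)$ has density at most $(1-\delta)^{-2}$. The expected contribution of the far pairs is thus at most

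$$
(1+2\delta)(1-\delta)^{-2}J(S,T)\le(1+5\delta)J(S,T).
$$

By (3), $\varphi(a,b)\le1$. Taking expectations in (6) proves the claim with $C_\delta=2(1+F(1,1/\delta))/\delta$. □

## 4. Reduced Networks

We build one network for each window, to serve the vehicles that move between its cells. A simpler network serves the vehicles that stay within a segment of level $LR$. We use two published results.

- **Superconcentrators** (Valiant 1976, Pippenger 1977). For every $r$, there is an acyclic directed graph with $r$ inputs, $r$ outputs, and $O(r)$ nodes and arcs, in which any $k$ inputs are joined to any $k$ outputs by $k$ node-disjoint paths.
- **Reliable spanners** (Buchin et al. 2020, Theorem 3.6 of the arXiv version). There is an absolute integer constant $\gamma$ such that, for every $r$, some graph on $\{1,\dots,r\}$ with $O(r\log r)$ edges has the following property. Every node set $V$ is contained in a set $V^+$ with $|V^+|\le\gamma|V|$, such that any two nodes outside $V^+$ are joined by a monotone path that avoids $V$.

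### 4.1. A Network for Short Segments

**LEMMA 7.** *Every sequence of $r$ events has a depot network with $O(r)$ inner nodes and $O(r\log 2r)$ arcs.*

PROOF. Take a reliable spanner on $\gamma r$ nodes and direct its edges from left to right. Give the $i$th event the $i$th group of $\gamma$ consecutive nodes. Add arcs from each arrival to all nodes of its group, and to each departure from all nodes of its group. Then (D1) holds.

Let $(X,Y)$ be matchable with $|X|=k$. Delete $k_1$ events and a set $V$ of inner nodes, where $k_1+|V|<k$. At most $|V|$ groups lie entirely in $V^+$. So in one of the $k$ matched pairs, neither event is deleted and both groups have a node outside $V^+$. This pair is still joined by a path. Menger's theorem gives (D2). □

### 4.2. A Network for One Window

Fix $0<\delta\le1/10$ and a window $I$ with $u=|I|/M\ge M^2$. Put $a=a_I+\delta$ and $b=b_I+\delta$. The notation $O_\delta$ allows constants that depend on $\delta$ only.

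#### 4.2.1. The Construction

*Step 1. Hubs.* For $p=1,\dots,M-1$, place a *hub* $p$ between cells $p$ and $p+1$. It receives the arrivals of cell $p$ and supplies the departures of cell $p+1$. Represent the hubs by consecutive intervals $\Lambda_1,\dots,\Lambda_{M-1}$ of the real line, with lengths

$$
\lambda_p=\max\{u,\ A_p/a,\ B_{p+1}/b\}\le2u/\delta .
$$

*Step 2. Capacities.* For $p<q$, let

$$
\kappa_{pq}=\bigl\lceil(1+5\delta)\,\varphi(a,b)\,J(\Lambda_p,\Lambda_q)\bigr\rceil .
$$

Let $W=\lceil(4+2C_\delta/\delta)u\rceil$. Choose a prime $P$ between $\lceil8\sqrt W/\delta\rceil$ and twice this number. Then

$$
M\le\sqrt W\le\delta P/8,\qquad P^2=O_\delta(u). \tag{7}
$$

*Step 3. Ports.* Make each hub a superconcentrator with $P^2+\lceil u\rceil$ inputs and as many outputs. Label $P^2$ of the inputs and $P^2$ of the outputs by the points of the plane $\mathbb F_P^2$, and call them *ports*. Join the arrivals of cell $p$ to distinct unlabeled inputs of hub $p$. Join distinct unlabeled outputs of hub $p$ to the departures of cell $p+1$.

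*Step 4. Links.* For $p<q$, take $\min\{P,\lceil(1+\delta)\kappa_{pq}/P\rceil\}$ parallel lines of slope $q-p$ in $\mathbb F_P^2$. For each point on these lines, add an arc from the output of hub $p$ with that label to the input of hub $q$ with that label. These arcs are called *links*.

The links have to share ports. If every link had its own ports, the superconcentrators would contribute to the leading term of the size. The lines in Step 4 ensure that sharing causes few conflicts.

#### 4.2.2. Validity and Size

**PROPOSITION 8.** *The network satisfies (D1). It satisfies (D2) for every pair $(X,Y)$ in $I$ that can be matched so that each arrival goes to a later cell. It has $O_\delta(|I|)$ inner nodes, and its number of arcs is at most*

$$
(1+7\delta)\,\varphi(a_I+\delta,b_I+\delta)\,\bigl(|I|+\Delta_I/\delta\bigr)R+O_\delta(|I|).
$$

PROOF. A path from an arrival in cell $p$ visits only hubs $q\ge p$, so it can only reach departures in later cells. This gives (D1). The rest of the proof has three steps.

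1. *A flow between the hubs.* Let $X$ and $Y$ be matched in $k$ pairs as stated. Each pair starts at the hub $p$ of its arrival and ends at the hub $q\ge p$ of its departure. Let $x_p$ and $y_p$ count the pairs that start and end at hub $p$. We claim that there is an integral flow $f$ with supplies $x_p$ and demands $y_p$, in which $f_{pq}\le\kappa_{pq}$ and at most $W$ units pass through each hub.

   By the max-flow min-cut theorem with node capacities, it suffices to show that every partition of the hubs into $S,T,Z$ satisfies
$$
k\le\sum_{p\in T}x_p+\sum_{p\in S}y_p+W\cdot\#Z+\kappa(S,T). \tag{8}
$$
Here $\#Z$ is the number of hubs in $Z$, and $\kappa(S,T)$ is the sum of $\kappa_{pq}$ over $p\in S$, $q\in T$, $p<q$.

   The first two terms count the pairs that start in $T$ or end in $S$. At most $4u\cdot\#Z$ pairs start or end in $Z$. The remaining $k'$ pairs go from a hub $p\in S$ to a hub $q\in T$ with $p<q$. Identify each set of hubs with the union of its intervals. Let $\theta\in\Lambda_r$. Each remaining pair has $p<r$ or $q>r$, so
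$$
k'\le\sum_{p\in S,\ p<r}A_p+\sum_{q\in T,\ q>r}B_{q+1}\le a\,|S\cap(-\infty,\theta]|+b\,|T\cap[\theta,\infty)|.
$$
Hence $k'\le\nu(S,T)$. Proposition 6 gives $k'\le\kappa(S,T)+C_\delta(2u/\delta)\#Z$. By the choice of $W$, this proves (8).

2. *Disjoint paths.* For each $p<q$, select $\lceil(1+\delta)f_{pq}/P\rceil$ of the lines of $(p,q)$. By (7), the number of lines required for all pairs leaving one hub is at most
$$
(1+\delta)W/P+M\le\delta P/4 .
$$
The same holds for the pairs entering one hub. Since this is less than $P$ and $f_{pq}\le\kappa_{pq}$, enough lines are available.

   Call a point on a selected line of $(p,q)$ *free* if it lies on no selected line of another pair $(p,q')$ or $(p',q)$. Those lines have other slopes, because $P>M$, and each meets the given line in one point. Every selected line therefore has at least $(1-\delta/2)P$ free points. So $(p,q)$ has at least $(1+\delta)(1-\delta/2)f_{pq}\ge f_{pq}$ free points. Use the links at $f_{pq}$ of them. No two used links share a port.

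   Also use the arcs that attach $X$ and $Y$ to their hubs. By flow conservation, each hub has equally many used inputs and used outputs. Its superconcentrator joins them by node-disjoint paths. The network is acyclic, so these pieces form $k$ node-disjoint paths from $X$ to $Y$.

3. *Size.* The hubs and their attachments have $M\cdot O_\delta(u)=O_\delta(|I|)$ nodes and arcs. Since $a,b\ge\delta$,
$$
\lambda_p\le u+\bigl(|A_p-a_Iu|+|B_{p+1}-b_Iu|\bigr)/\delta .
$$
Thus $\lambda=\sum_p\lambda_p$ is at most $|I|+\Delta_I/\delta$. Moreover,
$$
\sum_{p<q}J(\Lambda_p,\Lambda_q)=\sum_qF(\lambda_1+\dots+\lambda_{q-1},\lambda_q)=\lambda\log\lambda-\sum_p\lambda_p\log\lambda_p\le\lambda\log M=\lambda R .
$$
The number of links is therefore at most
$$
\sum_{p<q}\bigl((1+\delta)\kappa_{pq}+P\bigr)\le(1+7\delta)\,\varphi(a,b)\,\lambda R+M^2(P+2).
$$
The last term is $O_\delta(Mu)=O_\delta(|I|)$, because $M\le\sqrt u$ and $P=O_\delta(\sqrt u)$. □

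### 4.3. The Complete Network

PROOF OF THEOREM 3, PART 2. Let $\eta=\varepsilon/10$. By uniform continuity, we can choose $0<\delta\le1/10$ such that

$$
(1+7\delta)\,\varphi(a+\delta,1-a+\delta)\le\varphi(a,1-a)+\eta\qquad(0\le a\le1).
$$

By (3), the left side is also less than 1. Let $L$ be a constant to be chosen below, and put $R=\lfloor D/(L+2)\rfloor$, which is positive for large $n$. Then $2R\le D-LR\le2R+L+1$. In particular, every cell has at least $2^{2R}=M^2$ events.

Take the network of §4.2 for each window, and the network of Lemma 7 for each segment of level $LR$. Let these networks share the events and no other nodes. Every path from an arrival to a departure lies within one of them, so their union satisfies (D1).

For (D2), fix a bijection for a matchable pair $(X,Y)$. Each matched pair either lies in one segment of level $LR$, or lies in different cells of exactly one window. Group the pairs accordingly, and route each group in its own network. The resulting paths are node-disjoint.

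The union has $O_\delta(mL)$ inner nodes. By Proposition 8 and Lemma 7, its number of arcs plus inner nodes is at most

$$
R\sum_I\varphi(A_I,B_I)+\eta mLR+\frac R\delta\sum_I\Delta_I+O\bigl(m(D-LR+1)\bigr)+O_\delta(mL).
$$

By Lemma 4 and $R\le D/L$, this is at most

$$
\Phi+mD\Bigl(\eta+\omega(L)+\frac3{\delta\sqrt L}+O(1/L)\Bigr)+O_\delta(mL).
$$

Choose $L$ so that the expression in parentheses is at most $2\eta$. Both $\delta$ and $L$ depend only on $\varepsilon$. For large $n$, the total is at most $\Phi+\varepsilon n\log n$. Lemma 2 turns the network into the required substitute. □

## 5. Application to Two Classes of Timetables

The number of trips may grow because the planning horizon becomes longer, or because the service on a fixed day becomes denser. We consider these cases in turn.

**COROLLARY 9.** *Every timetable has $\mu\le(\frac12+o(1))\,n\log n$. Suppose that at most $w$ of the intervals $[\sigma_i,\tau_i)$ have a point in common, where $w=n^{o(1)}$. Then $\mu=(\frac12+o(1))\,n\log n$.*

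PROOF. The upper bound follows from Theorem 3 and $\Phi\le\frac12n\log(2n)$.

In every initial stretch of events, the number of departures exceeds the number of arrivals by at least 0 and at most $w$. Hence $|A_I-B_I|\le w$ for every segment $I$. All segments with at least $w\log n$ events thus have $a_I=\frac12+o(1)$. These segments fill all but $o(\log n)$ levels. By continuity and (3), each of those levels contributes $(\frac14+o(1))m$ to $\Phi$. □

The worst case is therefore attained by any daily timetable that is repeated over a growing number of days.

**COROLLARY 10.** *Let the trips be drawn independently from a fixed distribution under which the pull-in and pull-out times have continuous densities $\rho^+$ and $\rho^-$ with bounded support. Then, in probability,*

$$
\frac{\mu}{n\log n}\ \longrightarrow\ \int\varphi\bigl(\rho^+(\theta),\rho^-(\theta)\bigr)\,d\theta .
$$

PROOF. Put $\rho=\rho^++\rho^-$, and divide time into $2n$ intervals of $\rho$-mass $1/n$. Apply Chernoff's bound to the $O(n^2)$ unions of consecutive intervals, separately for arrivals and departures. With probability tending to one, every time interval $V$ contains $n\int_V\rho^+$ arrivals and $n\int_V\rho^-$ departures, up to an error of $o(n\int_V\rho)+O(\log^2n)$, uniformly in $V$.

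The segments with sizes between $\log^3n$ and $n/\log n$ fill all but $O(\log\log n)$ levels. Such a segment $I$ spans a time interval $V$ with $\int_V\rho=o(1)$, and $a_I=\int_V\rho^+/\int_V\rho+o(1)$.

Fix $\eta>0$. If $I$ contains an event at a time $\theta$ with $\rho(\theta)\ge\eta$, then $V$ has length $o(1)$ by uniform continuity. Hence $a_I=\rho^+(\theta)/\rho(\theta)+o(1)$. The events with $\rho(\theta)<\eta$ form a proportion $O(\eta)+o(1)$ of all events, in probability. Since $\eta$ is arbitrary,

$$
\Phi=D\sum_{\theta}\frac{\varphi(\rho^+(\theta),\rho^-(\theta))}{\rho(\theta)}+o(n\log n)
$$

in probability, where $\theta$ runs over the event times. By the law of large numbers, the sum is $n\int\varphi(\rho^+,\rho^-)+o(n)$. Theorem 3 completes the proof. □

## 6. Conclusions

The long arcs of the quasiassignment model can be replaced by $O(n)$ dummy trips and $O(n\log n)$ arcs. The replacement depends only on the timetable and is exact for all costs of the form (2). It needs neither equal rates for travel and idle time nor repeated optimization. The smallest replacement has $\Phi+o(n\log n)$ arcs, which is $(\frac12+o(1))\,n\log_2n$ in the worst case. A time line in a flow model needs only $O(n)$ arcs, so keeping the assignment structure costs a logarithmic factor in the worst case.

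These results concern model size and are asymptotic. The lower-order terms of our construction are large, and we make no claim about computing times on instances of practical size. The lower bound applies to substitutes that are valid for all costs of the form (2) and leave the short arcs and depot arcs as they are. Two questions remain open: the order of the error term, and whether a simple construction with small constants comes close to $\Phi$.
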